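# Ambiguity or Pessimism? Identification from Entry and Bids in First-Price Auctions with CARA Bidders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A maxmin bidder whose set of priors contains its lower envelope bids like someone who is certain that this envelope is the valuation distribution. We show that costly entry can tell the two apart. Bidders have constant absolute risk aversion (CARA), pay to learn their values, update prior by prior, and foresee their own bids. Their set of priors contains both of its envelopes but need not contain the truth. When bid shading rises with the value, the lower envelope is the worst case for bidding and the upper envelope is the worst case for entry. We identify both envelopes and the true distribution nonparametrically, together with risk aversion and the entry cost, in two designs.

If the number of entrants is concealed, two numbers of potential bidders and local variation in a linear cost shifter suffice, provided entry is interior and the envelopes either coincide or are strictly separated. If they are separated and both numbers are at least three, no CARA Bayesian model with a prior over regular valuation distributions fits the data. If the number of entrants is revealed, infinitely many numbers of potential bidders suffice without a shifter, provided some entry occurs and the lower envelope is smooth and strongly log-concave. Finitely many do not suffice in that design.

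## 1. Introduction

This paper asks whether auction data can show that bidders entertain several valuation distributions, as opposed to a single wrong one.

Aryal and Kim (2015), and Aryal, Grundl, Kim and Zhu (2018), brought the maxmin preferences of Gilboa and Schmeidler (1989) into the structural analysis of first-price auctions. Their bidders have a set $\Gamma$ of distributions and bid against its lower envelope $F^*$. Exogenous variation in the number of bidders identifies $F^*$, the true distribution $F_0$ and a risk aversion coefficient. A gap between $F^*$ and $F_0$ is then read as ambiguity.

That reading rests on the assumption $F_0\in\Gamma$. A bidder who perceives no ambiguity, and mistakenly believes $F^*$, submits the same bids. So does a bidder with any other set that has least element $F^*$. Bids therefore measure pessimism but not the width of $\Gamma$.

Aryal and Kim close by naming endogenous entry and dynamic choice as open directions. Together these supply the missing information. Once a bidder knows her value, she fears that her rivals' values are high. Before she enters, the same unknown distribution governs her own value and theirs. By symmetry her chance of winning is then the same under every prior, and only her margin upon winning varies. If the margin rises with the value, she fears that values are *low*. Thus she evaluates entry at the upper envelope $F^+$ and bids against the lower envelope $F^*$.

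We obtain three main results. All assume CARA utility, entry before values are known, prior-by-prior updating with correct foresight, and a set $\Gamma$ that contains both envelopes.

First, let the number of entrants be concealed at the time of bidding. Two numbers of potential bidders, and an arbitrarily short interval of a linear cost shifter, identify $F_0$, $F^*$, $F^+$, risk aversion and the entry cost (Theorem 1). The intercept and slope of the cost are unknown. We require interior entry, nondecreasing bid shading, and envelopes that either coincide or are strictly separated.

Second, in that design, strictly separated envelopes cannot be imitated by CARA Bayesian bidders with a prior over valuation distributions that have positive, bounded, continuous densities (Theorem 2). Here both numbers of potential bidders must be at least three.

Third, let the number of entrants be revealed. The same objects are identified from any infinite set of numbers of potential bidders, with a constant unknown cost and no shifter (Theorem 3). This requires some entry and a smooth, strongly log-concave $F^*$. No finite set suffices (Proposition 1).

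The difficulty is that an entry rate reveals only one nonlinear integral of $F^+$, and only relative to an unknown cost. For Theorem 1 we view that integral as a function of the entry odds and reduce its singular part to a Volterra equation. The equation degenerates at the lowest value, where uniqueness follows from the location of the zeros of a Meixner (1934) polynomial. For Theorem 3 we continue the binomial entry condition through its Poisson limit to negative binomial distributions, where it can be inverted. Both proofs use analytic continuation, and we claim no rates of estimation. For risk neutral bidders we also give a test that uses only two entry fees, under a checkable ordering of bid slopes.

Identification from bids builds on Guerre, Perrigne and Vuong (2000, 2009). The bidding equilibrium combines familiar arguments for maxmin bidders (Lo, 1998) and CARA bidders (Matthews, 1987). The entry game is that of Levin and Smith (1994). It has been estimated with a concealed number of entrants by Li and Zheng (2009) and with a revealed number by Athey, Levin and Seira (2011). Gentry and Li (2014) and Chen, Gentry, Li and Lu (2020) use cost shifters and potential competition to study selective entry. Closest in spirit are Fang and Tang (2014), who infer risk attitudes by comparing entry decisions with auction profits. In these entry models bidders know the valuation distribution. Our treatment of dynamic choice is consistent planning (Siniscalchi, 2011), which Auster and Kellner (2022) apply to Dutch auctions. We know of no earlier result that recovers the second envelope from auction data.

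Section 2 contains the model and the identification results. Section 3 gives the test, and Section 4 concludes.

## 2. Model and Identification

There are $N\ge2$ potential bidders, and $m:=N-1$. They decide simultaneously whether to pay an entry cost $k>0$. Each entrant learns her value and bids in a first-price auction. Values are i.i.d. from $F_0$ on $[0,\bar v]$, and the reserve price is $0$. In the *concealed* design entrants do not know how many others entered. In the *revealed* design they do.

**Assumption 1.** Bidders have maxmin preferences with utility $u(x)=(1-e^{-\rho x})/\rho$, where $\rho\ge0$ and $u(x)=x$ if $\rho=0$. Each prior says that values are i.i.d. from some $F\in\Gamma$, independently of entry decisions. Bidders update prior by prior, and they foresee their own bids when they decide whether to enter.

**Assumption 2.** $\Gamma$ is a set of continuous, strictly increasing distribution functions on $[0,\bar v]$, compact in the uniform norm. It has elements $F^*$ and $F^+$ with $F^*\le F\le F^+$ for all $F\in\Gamma$. The densities $f_0,f^*,f^+$ of $F_0,F^*,F^+$ are continuous and positive on $[0,\bar v]$.

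**Assumption 3.** $(\rho,F_0,\Gamma)$ does not vary with $N$ or with the entry cost, and the entry cost does not vary with $N$.

We do not assume $F_0\in\Gamma$. Bidders perceive ambiguity exactly when $F^+\ne F^*$. The case $F^+=F^*\neq F_0$ describes bidders who are confident and wrong.

The econometrician observes $N$, the entry probability and the distribution of bids. In the revealed design she observes the latter for each number of entrants. An object is *identified* if it is the same in all structures that satisfy Assumptions 1–3, have the stated form of entry cost, and generate these data.

Following Aryal and Kim, write $\lambda:=u/u'$ and $D:=F^*\circ F_0^{-1}$. We call $v-\beta(v)$ the *shading* of a bid function $\beta$.

### 2.1. Equilibrium

We consider symmetric equilibria. Each bidder enters with probability $p$. Bid functions start at zero, and they are differentiable and strictly increasing whenever a rival may be present.

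Under each prior, a bidder's own value says nothing about her rivals' values. An entrant who bids $\beta(x)$ therefore has worst-case winning probability
$$
W(x)=\begin{cases}[1-p+pF^*(x)]^m&\text{(concealed)},\\ F^*(x)^j&\text{(revealed, with $j$ rivals)}.\end{cases}
$$
Since $F^*$ is worst for all undominated bids at once, randomizing over bids provides no hedge.

Let $V_F(p)$ be the expectation under $F$ of $u$ applied to an entrant's auction surplus, before she knows her value. Write $S=1-F$ and $S^*=1-F^*$.

**Lemma 1.** *Under Assumptions 1 and 2:*

*(i) The equilibrium bid function is given by*
$$
u(v-\beta(v))=\int_0^v e^{-\rho(v-w)}\frac{W(w)}{W(v)}\,dw. \tag{1}
$$

*(ii) We have*
$$
V_F(p)=\iint_{w<v}e^{-\rho(v-w)}\,\Psi^m\,dw\,dF(v), \tag{2}
$$
*where*
$$
\Psi=\frac{[1-pS^*(w)][1-pS(v)]}{1-pS^*(v)}\ \ \text{(concealed)},\qquad 
\Psi=1-p\Big[1-\frac{F^*(w)F(v)}{F^*(v)}\Big]\ \ \text{(revealed)}.
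$$
*Formula (2) is analytic in $p\in(-\infty,1)$, has a negative derivative, and tends to $\infty$ as $p\to-\infty$.*

*(iii) The equilibrium entry probability is unique. If it is interior, it solves $\min_{F\in\Gamma}V_F(p)=u(k)$.*

*(iv) If shading is nondecreasing, the minimum is attained at $F^+$.*

*Proof.* (i) The first-order condition is
$$
\beta'(v)=\lambda(v-\beta(v))\,W'(v)/W(v). \tag{3}
$$
Because $u'=1-\rho u$, it says that $U:=u(v-\beta)W$ solves $U'=W-\rho U$. With $U(0)=0$ this gives (1). Conversely, under (3) the derivative of $u(v-\beta(x))W(x)$ in $x$ is
$$
u'(v-\beta(x))\,W'(x)\,[\lambda(v-\beta(x))-\lambda(x-\beta(x))].
$$
This has the sign of $v-x$, so (1) is an equilibrium. A bidder who is sure to be alone bids zero, as (1) prescribes.

(ii) Multiply (1) by the winning probability under $F$, which is $[1-pS(v)]^m$ or $F(v)^j$, and integrate. In the revealed design also average over the binomial number $j$ of rivals. This gives (2), which is analytic for $p<1$.

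In the concealed design, $\partial_p\log\Psi=-g(S^*(w))+g(S^*(v))-g(S(v))$, where $g(x)=x/(1-px)$ is nonnegative and increasing on $[0,1]$. This is negative because $S^*(w)>S^*(v)$. In the revealed design $\partial_p\Psi<0$ directly. In both designs $\Psi\ge1-pS(v)$ for $p<0$, which gives the limit.

(iii) Since $u(x-k)=e^{\rho k}[u(x)-u(k)]$, entering is worth $e^{\rho k}[\min_FV_F(p)-u(k)]$. Staying out is worth zero under every prior. The function $V_F(p)$ is jointly continuous on the compact set $\Gamma\times[0,1]$. Its minimum over $F$ is therefore continuous and strictly decreasing in $p$, and the claim follows.

(iv) Let $s$ denote shading. In the concealed design,
$$
V_F(p)=\int_0^1u\big(s(F^{-1}(\gamma))\big)(1-p+p\gamma)^m\,d\gamma .
$$
In the revealed design $V_F(p)$ is a binomial average of the numbers
$$
\pi_j(F)=\int_0^1u\big(s_j(F^{-1}(\gamma))\big)\gamma^j\,d\gamma,
$$
where $s_j$ is shading against $j$ rivals. The distribution $F^+$ has the smallest quantile function in $\Gamma$, so it minimizes each of these integrals. ∎

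Shading is nondecreasing whenever $W$ is log-concave. Indeed, $s'=1-\lambda(s)W'/W$. If $s'(v_1)<0$, let $v_0$ be the last earlier point at which $s'=0$. Both $s$ and $W'/W$ are nonincreasing on $[v_0,v_1]$, so $s'(v_1)\ge s'(v_0)=0$, a contradiction.

Thus a log-concave $F^*$ suffices in the revealed design, and a concave $F^*$ suffices in the concealed design. In the concealed design the condition also holds for *every* $F^*$ when entry is rare enough, namely when $(1-p)/p\ge m\lambda(\bar v)\max f^*$. In our theorems, bids identify shading without using this condition, so it can be checked.

### 2.2. Two negative results

**Proposition 1.** *(i) If participation is exogenous, bids depend on $\Gamma$ only through $F^*$.*

*(ii) In the revealed design, let $F^*$ be log-concave, let $F^+\ne F^*$, and let $N\le\bar N$. There are two distinct upper envelopes, arbitrarily close to $F^+$, that generate the same data at every entry cost.*

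*Proof.* Part (i) follows from (1). For (ii), the data depend on $F^+$ only through $(\pi_0(F^+),\dots,\pi_{\bar N-1}(F^+))\in\mathbb R^{\bar N}$. Take $\bar N+1$ linearly independent smooth functions supported in a compact interval on which $F^+>F^*$. Add a linear combination of them to $F^+$, with coefficients on a small sphere, and let $\Gamma$ be the segment joining the result to $F^*$. Assumption 2 still holds. By the Borsuk–Ulam theorem, two antipodal coefficient vectors give the same point of $\mathbb R^{\bar N}$. ∎

### 2.3. Identification when the number of entrants is concealed

In this design the bid function moves continuously with the entry rate, so the value of entry is no longer a combination of finitely many fixed numbers. We impose the next assumption on the true structure only. Competing structures need not satisfy it.

**Assumption 4.** Either $F^+=F^*$, or the envelopes are *strictly separated*: $F^+>F^*$ on $(0,\bar v)$ and $f^+(0)>f^*(0)$.

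**Theorem 1.** *Consider the concealed design under Assumptions 1–4. Let the entry cost be $k_0+k_1z$, where $z$ is observed and the coefficients $k_0$ and $k_1\neq0$ are unknown. For each of two numbers $N_1<N_2$, suppose data are observed on an open interval of $z$ on which $0<p<1$ and shading is nondecreasing. Then $(\rho,F_0,F^*,F^+,k_0,k_1)$ is identified.*

*Proof.* Put
$$
t=\frac{1-p}{p},\qquad y=F^*(v),\qquad Q=(F^*)^{-1},\qquad \tau=t+y,\qquad \omega(y)=e^{-\rho Q(y)}.
$$
Derivatives in $y$ are taken at fixed $t$. By Lemma 1, the observed values of $t$ fill an interval. Equation (1) becomes
$$
u(v-\beta(v))=\frac{\omega(y)J(t,y)}{\tau^m},\qquad J(t,y):=\int_0^{Q(y)}e^{\rho w}[t+F^*(w)]^m\,dw. \tag{4}
$$
Expand $J=\sum_{l=0}^mJ_l(y)\tau^l$, where $J_l=\binom ml\int_0^{Q(y)}e^{\rho w}[F^*(w)-y]^{m-l}dw$. The density $f^*$ is bounded above and away from zero. Hence, for some $c>0$,
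$$
J_l=O(y^{N-l}),\qquad |J_0|\ge cy^N,\qquad \partial_yJ=Q'\tau^m/\omega. \tag{5}
$$

*Step 1: Bids identify $\rho$, $F_0$ and $F^*$.* Fix $\gamma\in(0,1)$, and let $v=F_0^{-1}(\gamma)$, so that $y=D(\gamma)$. Let $b(t)$ be the observed $\gamma$-quantile of bids. By (4),
$$
b(t)=v-\frac{J}{\tau^{m}}\quad(\rho=0),\qquad b(t)=v+\frac1\rho\log\frac{\tau^m-\rho\omega J}{\tau^m}\quad(\rho>0). \tag{6}
$$
In both cases $db/dt$ is a rational function, so its values on an interval determine it.

Recall that $J_0\neq0$. If $\rho=0$, the only pole of $db/dt$ is at $t=-y$, and it has order $m+1\ge2$. If $\rho>0$, all poles are simple, the residue at $-y$ is $-m/\rho$, and all other residues are positive. This identifies $\rho$ and $D(\gamma)$. Equation (3) reads
$$
\lambda(v-b)=\frac{[t+D(\gamma)]\,\partial_\gamma b}{mD'(\gamma)}, \tag{7}
$$
which identifies $v$. Hence $F_0$ and $F^*=D\circ F_0$ are identified.

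*Step 2: Entry identifies the value of entry up to an affine map.* Use tildes for a competing structure with the same data. By Step 1 it has the same $\rho$, $F_0$, $F^*$ and shading. Put $V=V_{F^+}$ and $\tilde V=V_{\tilde F^+}$. At the observed entry rates,
$$
V(p)=u(k_0+k_1z),\qquad \tilde V(p)=u(\tilde k_0+\tilde k_1z).
$$
Both functions are strictly decreasing, so $\kappa:=\tilde k_1/k_1>0$. We claim that
$$
\tilde V=CV+C_0 \tag{8}
$$
for constants $C>0$ and $C_0$ that do not depend on $N$.

If $\rho=0$, this is immediate, with $C=\kappa$. If $\rho>0$, eliminating $z$ gives $1-\rho\tilde V=C(1-\rho V)^\kappa$ with $C>0$ independent of $N$. By Lemma 1(ii), $1-\rho V$ has a simple zero $p_0<0$ and is positive on $(p_0,1)$. The identity extends to that interval by analyticity. Thus $1-\rho\tilde V$ also vanishes at $p_0$, and its zero is simple as well. This forces $\kappa=1$ and proves (8).

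*Step 3: Reduction to a Volterra equation.* Define the width of the set of priors by
$$
\Delta(y)=F^+(Q(y))-y\ge0,\qquad \alpha=\Delta'(0),
$$
and define $\tilde\Delta$ and $\tilde\alpha$ in the same way. For $1\le j\le N$ put
$$
\phi_j[\Delta]=m\omega\binom Nj\Delta^j-\omega'\binom N{j+1}\Delta^{j+1}.
$$
With $\mathcal I$ denoting integration from $0$ to $y$, put
$$
L_N[\Delta]=\sum_{j=1}^N\frac{\mathcal I^{N-j}\phi_j[\Delta]}{(j-1)!}.
$$
We show that
$$
L_N[\tilde\Delta]=C\,L_N[\Delta]. \tag{9}
$$

Since $N(1+t)^mV_F=\int u(v-\beta)\,d(t+F)^N$, integration by parts gives
$$
N(1+t)^m(V_{F^*}-V)=\int_0^1[(\tau+\Delta)^N-\tau^N]\,\partial_y\big(\omega J\tau^{-m}\big)\,dy. \tag{10}
$$
By (5), $\partial_y(\omega J\tau^{-m})=Q'+J\,\partial_y(\omega\tau^{-m})$. Also, $(1+t)^mV_{F^*}=\int_0^1\omega J\,dy$ is a polynomial in $t$. Define
$$
\Theta=-\Big\{[(\tau+\tilde\Delta)^N-\tau^N]-C[(\tau+\Delta)^N-\tau^N]\Big\}\,\partial_y(\omega\tau^{-m}).
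$$
Then (8) and (10) show that $\int_0^1J\Theta\,dy$ is a polynomial in $t$. This holds on the observed interval, and hence for all $t>0$ by analyticity.

The *principal part* of a function at $t=-y$ is the sum of the negative powers of $\tau$ in its Laurent series. The principal part of $\Theta$ is $\sum_{j=1}^N\psi_j\tau^{-j}$, where
$$
\psi_j=\phi_j[\tilde\Delta]-C\phi_j[\Delta]=O(y^j).
$$
The product $J\Theta$ is a polynomial in $t$ plus a principal part $\sum_{j=1}^Ng_j(y)\tau^{-j}$. All coefficients are continuous in $y$, and $g_j=O(y^{N+j})$ by (5). The integral of this principal part is a polynomial in $t$ that tends to zero as $t\to\infty$. It is therefore zero.

Set $r_0=0$ and $r_j=\mathcal I[g_j+(j-1)r_{j-1}]$ for $1\le j\le m$, so that $r_j=O(y^{N+j+1})$. Let $R(t,y)=\sum_{j=1}^mr_j\tau^{-j}$. Then
$$
\sum_{j=1}^Ng_j\tau^{-j}=\partial_yR+(g_N+mr_m)\tau^{-N},
$$
and integration over $y$ gives
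$$
0=R(t,1)+\int_0^1\frac{g_N+mr_m}{(t+y)^N}\,dy.
$$
The integral is $O(t^{-N})$, while $R(t,1)$ is a combination of $(t+1)^{-j}$ with $j<N$. Hence both terms vanish. Expanding the integral in powers of $1/t$ shows that all moments of $g_N+mr_m$ are zero, so this function is zero. Therefore $\partial_yR$ equals the principal part of $J\Theta$.

We now remove the factor $J$. For $y>0$, $J$ does not vanish at $t=-y$. Let $M=\sum_{j=1}^ma_j(y)\tau^{-j}$ be the principal part of $R/J$. By (5), the coefficient of $\tau^l$ in $1/J$ is $O(y^{-N-l})$, so
$$
a_j=O(y^{j+1}). \tag{11}
$$
Consider
$$
\partial_y(R/J)=\frac{\partial_yR}{J}-\frac{R\,\partial_yJ}{J^2}.
$$
The first term differs from $\Theta$ by a function holomorphic near $t=-y$. The second term is holomorphic there, because $R$ has a pole of order at most $m$ and $\partial_yJ$ has a zero of order $m$. Moreover, $R/J-M$ is holomorphic there, and Cauchy's formula on a fixed small circle shows that its $y$-derivative is too. So $\partial_yM$ is the principal part of $\Theta$. With $a_0=a_N=0$, this says
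$$
a_j'-(j-1)a_{j-1}=\psi_j,\qquad j=1,\dots,N. \tag{12}
$$
Integrating the first $m$ equations from zero, using (11), gives
$$
\frac{a_m}{(m-1)!}=\sum_{j=1}^m\frac{\mathcal I^{N-j}\psi_j}{(j-1)!}.
$$
The last equation is $-ma_m=\psi_N$. Together they yield (9).

*Step 4: The scale $C$.* Suppose first that $\Delta=0$. Then $L_N[\tilde\Delta]=0$. Every $\phi_j[\tilde\Delta]$ is nonnegative, because $\omega'\le0$. Hence $\phi_N[\tilde\Delta]=m\omega\tilde\Delta^N=0$, and $\tilde F^+=F^+$.

Otherwise Assumption 4 gives $\alpha>0$ and $\Delta>0$ on $(0,1)$. As $y\to0$, we have $\phi_j[\Delta]=m\binom Nj\alpha^jy^j+o(y^j)$. Since $\mathcal I^{N-j}y^j=j!\,y^N/N!$,
$$
L_N[\Delta](y)=\frac{\alpha(1+\alpha)^m}{(m-1)!}\,y^N+o(y^N).
$$
The same expansion holds for $\tilde\Delta$. Thus (9) gives $\tilde\alpha(1+\tilde\alpha)^m=C\alpha(1+\alpha)^m$ for two values of $m$. Dividing one equation by the other gives $\tilde\alpha=\alpha$, and then $C=1$.

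*Step 5: Uniqueness.* Continue with the strictly separated case and fix either $N$. Put $\delta=\tilde\Delta-\Delta$. Factoring the differences of powers gives $\psi_j=c_j\delta$ with continuous $c_j$, where
$$
c_j=mN\binom m{j-1}(\alpha y)^{j-1}(1+o(1))\ \text{ as }y\to0,\qquad c_N=m\omega\sum_{i=0}^m\Delta^i\tilde\Delta^{m-i}>0\ \text{ on }(0,1).
$$
The last equation of (12) gives $\delta=-ma_m/c_N$. The other equations then form a homogeneous linear differential system for $(a_1,\dots,a_m)$, with continuous coefficients on $(0,1)$. It suffices to show that its solution vanishes near zero.

By (11), the vector $\xi$ with entries $\xi_j=a_j/y^{j+1}$ is bounded. It satisfies $y\xi'=(B+o(1))\xi$ as $y\to0$, where
$$
(B\xi)_j=-(j+1)\xi_j+(j-1)\xi_{j-1}-m\binom m{j-1}\alpha^{j-1-m}\xi_m .
$$
Let $B\zeta=\eta\zeta$ with $\zeta\ne0$. Put $d=-m\zeta_m/\alpha^m$ and $\zeta_0=\zeta_N=0$. Then
$$
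(\eta+j+1)\zeta_j-(j-1)\zeta_{j-1}=\binom m{j-1}\alpha^{j-1}d,\qquad j=1,\dots,N.
$$
If $d=0$, backward substitution gives $\zeta=0$, so $d\neq0$. Multiply equation $j$ by $(\eta+2)(\eta+3)\cdots(\eta+j)/(j-1)!$, with an empty product for $j=1$, and add. The left sides telescope to zero. Hence $x=-\eta-2$ is a root of
$$
q(x)=\sum_{i=0}^m\binom mi\binom xi(-\alpha)^i .
$$
This is a Meixner polynomial of degree $m$, and its zeros can be located directly. For $|s|<1$,
$$
\sum_{x=0}^\infty q(x)s^x=\frac{[1-(1+\alpha)s]^m}{(1-s)^{m+1}}.
$$
The right side has a zero of order $m$ at $s=1/(1+\alpha)$. So $q$ is orthogonal to all polynomials of lower degree under the positive weights $(1+\alpha)^{-x}$ on $\{0,1,2,\dots\}$. Its zeros are therefore real and positive, and every eigenvalue of $B$ is below $-2$.

Choose an inner product in which $\langle B\xi,\xi\rangle\le-\|\xi\|^2$. For small $y$ we then have $y\,(\|\xi\|^2)'\le-\|\xi\|^2$, so $y\|\xi(y)\|^2$ is nonincreasing. It tends to zero as $y\to0$, because $\xi$ is bounded. Hence $\xi=0$ near zero, and so $\delta=0$ on $(0,1)$.

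In both cases $\tilde F^+=F^+$. The entry condition now determines $k_0+k_1z$ on an interval of $z$, and hence both coefficients. ∎

The second value of $N$ was used only to show $C=1$. One value therefore suffices if the entry cost is observed, or if bidders are risk neutral and $z$ is a monetary fee, so that $k_1=1$.

Nothing more about $\Gamma$ can be learned from these data, since by Lemma 1 they depend only on its envelopes. The theorem does make the inequalities $F^*\le F_0\le F^+$ testable. These are necessary for the usual assumption $F_0\in\Gamma$.

### 2.4. Bayesian bidders

A bidder can be uncertain about the valuation distribution and still maximize expected utility. We now rule out this explanation too.

A *Bayesian structure* replaces $\Gamma$ by a common prior over distribution functions $F$. Bidders believe that values are i.i.d. given $F$, and they maximize expected CARA utility. The true distribution has a continuous positive density on some interval $[0,\bar v']$. The distributions $F$ have continuous, positive and uniformly bounded densities on that interval. The prior need not be correct. We retain Assumption 3, the affine entry cost and the equilibrium concept.

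**Theorem 2.** *Under the hypotheses of Theorem 1, suppose that $N_1\ge3$ and $F^+\neq F^*$. Then no Bayesian structure generates the same data, whatever its CARA coefficient, true distribution and cost coefficients.*

*Proof.* Suppose one does, and mark its objects with tildes. Fix $\gamma\in(0,1)$, keep the notation of Step 1, and let $\tilde v=\tilde F_0^{-1}(\gamma)$. A Bayesian bidder with value $\tilde v$ chooses $x$ to maximize
$$
\tilde u(\tilde v-\tilde\beta(x))\,\mathbb E\big[f(\tilde v)(t+F(x))^m\big],
$$
where the expectation is over $F$. Comparing her first-order condition with (7) gives
$$
\chi(t):=\frac{\tilde\lambda(\tilde v-b(t))}{\lambda(v-b(t))}
=\frac{f^*(v)\tilde f_0(\tilde v)}{f_0(v)}\cdot\frac{\mathbb E[f\,(t+F)^m]}{(t+y)\,\mathbb E[f^2(t+F)^{m-1}]}, \tag{13}
$$
with $f$ and $F$ evaluated at $\tilde v$. By (4),
$$
\Lambda(t):=\lambda(v-b(t))=\frac{\omega J}{\tau^m-\rho\omega J}.
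$$
This is a rational function of degree $m$, because $J_0\ne0$. So $\tilde\lambda(\tilde v-b(t))$ is rational in $t$.

If $\rho=0$, then $b$ has a pole, so $e^{-\tilde\rho b}$ is not rational for $\tilde\rho>0$. Hence $\tilde\rho=0$.

If $\rho>0$, then $b$ is not rational, so $\tilde\rho>0$ and $e^{-\tilde\rho b}$ is rational. The residues of $\tilde\rho\,db/dt$ are therefore integers. For small $\gamma$, the polynomial $\tau^m-\rho\omega J$ has simple zeros. To see this, substitute $\tau=|\rho\omega J_0|^{1/m}x$ and divide by $|\rho\omega J_0|$. By (5), the result converges coefficientwise to $x^m-(-1)^m$ as $y\to0$. At a simple zero, $db/dt$ has residue $1/\rho$ by (6). Hence $n:=\tilde\rho/\rho$ is a positive integer.

It follows that, for every $\gamma$,
$$
\chi=1+\frac{\tilde v-v}{\Lambda}\quad(\rho=0),\qquad
\chi=\frac{e^{\tilde\rho(\tilde v-v)}(1+\rho\Lambda)^n-1}{\tilde\rho\Lambda}\quad(\rho>0).
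$$
Thus $\chi$ is a rational function of $\Lambda$, and its degree in $t$ is a multiple of $m$. It is finite at $t=-y$, where $\Lambda$ equals $\infty$ or $-1/\rho$. So the factor $t+y$ cancels in (13), and the degree of $\chi$ is at most $m-1$. Therefore $\chi$ is constant. The displayed formulas then force $\tilde v=v$, $\tilde\rho=\rho$ and $\chi=1$. In particular $\tilde F_0=F_0$.

With $Z=F(v)-F^*(v)$, equation (13) now reads
$$
f^*(v)\,\mathbb E[f(\tau+Z)^m]=\tau\,\mathbb E[f^2(\tau+Z)^{m-1}].
$$
For $m\ge2$, the coefficients of $\tau^{m-2}$ give
$$
f^*(v)\,\mathbb E[fZ^2]=\frac{m-2}{m}\,\mathbb E[f^2Z^2].
$$
This holds for two values of $m$, so $\mathbb E[f^2Z^2]=0$. Thus $F(v)=F^*(v)$ almost surely for every $v$. By continuity, the prior is concentrated on $F^*$. The Bayesian structure is then the maxmin structure with $\Gamma=\{F^*\}$, and Theorem 1 gives $F^+=F^*$, a contradiction. ∎

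Bids thus exclude every Bayesian prior except certainty of $F^*$, and entry excludes that one.

### 2.5. Identification when the number of entrants is revealed

This is the design of Aryal and Kim with an entry stage added. By Proposition 1, infinitely many values of $N$ are needed. Any infinite set turns out to be enough, even with no variation in the cost.

**Theorem 3.** *Consider the revealed design under Assumptions 1–3, with a constant unknown cost $k$ at which entry has positive probability. Suppose $F^*$ is three times continuously differentiable and $(F^*/f^*)'>0$ on $[0,\bar v]$. Then data for any infinite set of values of $N$ identify $(\rho,F_0,F^*,F^+,k)$.*

The entry conditions cannot simply be solved one after another, since the observed values of $N$ may be sparse. We use the following lemma, which does not depend on the auction.

**Lemma 2.** *Let $\mu$ be a measure on $(0,1]$ with total mass $|\mu|>1$ and $\int\sigma^{-1/2}d\mu(\sigma)<\infty$. For large $m$, let $p_m\in(0,1)$ solve*
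$$
\int(1-p_m\sigma)^m\,d\mu(\sigma)=1.
$$
*The numbers $p_m$ at any infinite set of indices determine $\mu$ among such measures.*

*Proof.* For $\ell>0$ and $\varepsilon\ell<1$, define
$$
\Phi(\varepsilon,\ell)=\int(1-\varepsilon\ell\sigma)^{1/\varepsilon}\,d\mu(\sigma),
$$
with integrand $e^{-\ell\sigma}$ at $\varepsilon=0$. This function is real analytic, and $\partial_\ell\Phi<0$. For each $\varepsilon\le0$ it falls from $|\mu|$ to $0$ as $\ell$ goes from $0$ to $\infty$. So $\Phi=1$ defines an analytic function $\ell(\varepsilon)$ on an open interval containing $(-\infty,0]$.

For large $m$ we have $\ell(1/m)=mp_m$. The observed points $1/m$ accumulate at zero, so they determine $\ell(\varepsilon)$ for all $\varepsilon<0$.

For $r>0$, put $A(r)=\ell(-1/r)/r$. This known function solves $\int(1+A\sigma)^{-r}d\mu=1$. Consequently
$$
1+A(r)\ge|\mu|^{1/r},\qquad A(r)^r=\int\big(\sigma+1/A(r)\big)^{-r}d\mu .
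$$
Let $\Pi(r)=\int\sigma^{-r}d\mu$, which is analytic for $\operatorname{Re}r<1/2$. For $0<r\le1/4$ and $x>0$, we have $1-(1+x)^{-r}\le\min(1,x)\le x^{1/4}$. Taking $x=1/(A\sigma)$ gives
$$
0\le\Pi(r)-A(r)^r\le A(r)^{-1/4}\int\sigma^{-1/2}d\mu .
$$
As $r\downarrow0$, the right side vanishes faster than every power of $r$. Thus $A$ determines every Taylor coefficient of $\Pi$ at zero, and hence $\Pi$ itself. The values $\Pi(0),\Pi(-1),\Pi(-2),\dots$ are the moments of $\mu$, and they determine it. ∎

*Proof of Theorem 3.* Since $F^*$ is log-concave, the value of entry is $V_{F^+}$. By (2), $V_{F^+}(1)\to0$ as $N\to\infty$. So entry is interior for large $N$, and every number of entrants occurs in the data.

By (1), shading $s_j(v)$ tends to zero as the number $j$ of rivals grows. The bid distributions therefore converge to $F_0$. This identifies $F_0$, and hence all the bid functions $\beta_j$.

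By (3), $2\beta_1'/\beta_2'=\lambda(s_1)/\lambda(s_2)$, where $s_1>s_2>0$ for $v>0$. Since $\lambda(x)=\int_0^xe^{\rho w}dw$, the derivative $\partial_\rho\log\lambda(x)$ is strictly increasing in $x$. The ratio is thus strictly increasing in $\rho$, which identifies $\rho$. Equation (3) then identifies $f^*/F^*$, and hence $F^*$. Any competing structure inherits the hypotheses on $F^*$.

Let $\mu$ be the image of the measure $e^{-\rho(v-w)}\,dw\,dF^+(v)/u(k)$ on $\{w<v\}$ under the map
$$
\sigma=1-F^*(w)F^+(v)/F^*(v).
$$
Its mass exceeds one because entry occurs. Also $\int\sigma^{-1/2}d\mu<\infty$, because $\sigma\ge1-F^+(v)$. By (2), the entry condition is the equation in Lemma 2. So $\mu$ is identified.

It remains to recover $k$ and $F^+$ from $\mu$. With $Q=(F^*)^{-1}$, define
$$
Y=F^*\circ(F^+)^{-1},\qquad K(y,s)=u\big(Q(y)-Q(sy)\big),\qquad h(y)=yQ'(y).
$$
The functions $K$ and $h$ are known, and $K$ is $C^3$ on $[0,1]^2$. They satisfy $K(y,1)=0$ and $K_s(y,1)=-h(y)$. Moreover $h=(F^*/f^*)\circ Q$ has a positive derivative.

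Let $T(x)=u(k)\,\mu\{\sigma<1-x\}$ for $0<x<1$. Integrating over $w$ and substituting $\gamma=F^+(v)$ gives
$$
T(x)=\int_x^1K\big(Y(\gamma),x/\gamma\big)\,d\gamma .
$$
Differentiating twice,
$$
T''(x)=\frac{h(Y(x))}{x}+\int_x^1K_{ss}\big(Y(\gamma),x/\gamma\big)\frac{d\gamma}{\gamma^2}. \tag{14}
$$
Since $Y(1)=1$, we have $T''(1-)=h(1)>0$, a known number. As $T/u(k)$ is known, this identifies $k$ and $T$.

If $Y$ and $\tilde Y$ both solve (14), then on each interval $[x_0,1]$ with $x_0>0$,
$$
|Y(x)-\tilde Y(x)|\le\text{const}\cdot\int_x^1|Y-\tilde Y|\,d\gamma .
$$
Gronwall's inequality gives $Y=\tilde Y$. So $F^+=Y^{-1}\circ F^*$ is identified. ∎

## 3. Testing Methodology

Recovering the whole upper envelope uses analytic continuation. Detecting ambiguity can require much less.

### 3.1. A test with two entry fees

Consider the concealed design with a single $N$ and bidders known to be risk neutral. The entry cost is $k_0+z$, where $z$ is a fee and $k_0$ is unknown. Two fees $z_1>z_2$ produce entry rates $0<p_1<p_2<1$ and bid functions $\beta_{(1)},\beta_{(2)}$. A bidder who is certain of $F^*$ values entry at
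$$
V_{F^*}(p)=\int_0^{\bar v}(1-F^*)(1-p+pF^*)^m\,dv .
$$
Define
$$
\mathcal T=V_{F^*}(p_1)-V_{F^*}(p_2)-(z_1-z_2).
$$
This is the fee increase that confident bidders would need in order to cut entry from $p_2$ to $p_1$, less the increase that actually did so.

**Proposition 2.** *In this setting, under Assumptions 1–3, the two bid functions and $\mathcal T$ are identified. If $\beta_{(1)}'\le\beta_{(2)}'<1$, then*
$$
0\le\mathcal T\le\int_0^{\bar v}(F^+-F^*)\,dv,
$$
*and $\mathcal T=0$ if and only if $\Gamma$ is a singleton.*

*Proof.* Let $b_1,b_2$ be the bid quantile functions, and let $t_i=(1-p_i)/p_i$. By (1), $b_2>b_1$ on $(0,1]$. Subtracting the two versions of (7) gives
$$
m(b_2-b_1)D'=(t_1+D)b_1'-(t_2+D)b_2',\qquad D(1)=1 .
$$
This linear equation identifies $D$. Then (7) identifies $F_0$, and hence $F^*$, the bid functions and $\mathcal T$.

Under the slope condition, Lemma 1 and (10) give
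$$
\mathcal T=\int_0^{\bar v}\!\int_{F^*(v)}^{F^+(v)}\Big[(1-p_1+p_1x)^m(1-\beta_{(1)}')-(1-p_2+p_2x)^m(1-\beta_{(2)}')\Big]dx\,dv .
$$
The bracket lies in $(0,1]$ for $x<1$, which proves both claims. ∎

Under these conditions, ambiguity makes entry respond more strongly to fees than the beliefs revealed by bids would predict. The statistic is also a lower bound, in money, on the range of mean values that bidders consider possible.

### 3.2. Illustration

Let $F^*$ be uniform on $[0,1]$, and let $F^+(v)=v+\alpha v(1-v)$ with $0\le\alpha<1$. Under risk neutrality, (1) gives
$$
1-\beta'(v)=\frac1N+\frac mN\Big(\frac t{t+v}\Big)^N .
$$
This is positive and nondecreasing in $t$. So the shading condition of Theorem 1 and the slope condition of Proposition 2 hold at all entry rates. Assumption 4 holds as well.

At a given entry rate, bids do not depend on $\alpha$. The value of entry does. For $N=2$,
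$$
V_{F^*}(p)=\frac12-\frac p3,\qquad V_{F^+}(0)=\frac12-\frac\alpha6,\qquad V_{F^+}(1)=\frac16-\frac\alpha{24}-\frac{\alpha^2}{120}.
$$
Moving from full entry to no entry takes a fee increase of $1/3$ when $\alpha=0$. When $\alpha=1/2$ it takes about $0.273$.

### 3.3. Discussion

Assumption 1 takes a position on dynamic choice. Under recursive multiple priors (Epstein and Schneider, 2003), a bidder would instead minimize separately over the distribution of her own value and that of her rivals' values. Her interim utility $U$ is increasing, so she would value entry by integrating $U$ against $F^+$. This gives (2) with $F=F^+$ and $\Psi=1-pS^*(w)$.

Theorem 3 also holds within that model. Lemma 2 applies with $\sigma=S^*(w)$ and identifies the function $w\mapsto\int_w^{\bar v}e^{-\rho v}dF^+(v)/u(k)$. This determines the measure $dF^+/u(k)$, whose total mass gives $k$.

Theorem 1 does not carry over. The recursive value of entry is a polynomial in $p$ of degree $N-1$, so it carries only finitely many moments of $F^+$. Theorem 1 relies on the bidder's awareness, before entry, that one distribution governs both her value and her rivals' values.

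## 4. Conclusion

With exogenous participation, first-price bids cannot distinguish a set of priors from its most pessimistic member. We have shown that, for CARA bidders who plan consistently and whose shading rises with their value, entry is evaluated at the opposite envelope. Under the conditions of Theorem 1 or Theorem 3, entry and bids together identify both envelopes, the true distribution, risk aversion and the entry cost. One can then ask separately whether bidders perceive ambiguity and whether their beliefs bracket the truth.

Several questions remain. Theorem 1 assumes a cost that is linear in the shifter, and we do not know whether an arbitrary cost function can be allowed with finitely many values of $N$. Other utility functions introduce wealth effects of the entry cost. Sets without an upper envelope among their elements can have a worst case that moves with the entry rate. Finally, the attainable precision of an estimator of $F^+$ is open.
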